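# The Look-Ahead Depth of Robust Active Preference Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vayanos et al. (2020) choose pairwise comparisons online by optimizing the worst-case utility of the recommendation one query ahead. We determine how far ahead such a rule must look. The user answers consistently according to a linear utility from a compact convex prior set spanning $\mathbb R^J$, and queries compare recommendable items. We ask that the guaranteed utility approach its full-information value uniformly over all finite catalogs in the unit ball. If the origin is interior to the prior and $d$ is the largest dimension of a proper face, the least sufficient depth is exactly $\min\{d+1,J-1\}$. For every polyhedral prior it is exactly $J-1$. Below these thresholds, for every number of queries, some catalog keeps all look-ahead policies arbitrarily close to the no-information value, however they break ties, although $J$ well-chosen queries attain the full-information value. For priors and catalogs in the unit ball of arbitrary dimension, the worst-case limiting loss of depth $L$ lies between $1/\sqrt{L+2}$ and $1/\sqrt{L+1}$. In contrast, a one-step rule with a modified objective loses at most $1/\sqrt{K+1}$ after $K$ queries. Under min-max regret with $J\ge5$, depth $J-4$ fails for some polyhedral prior.

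## 1. Introduction

An agency that must adopt one of several allocation policies can rarely state its trade-offs as numbers, but its leaders can say which of two policies they like better. Vayanos et al. (2020) turn such answers into a recommendation with a guarantee. They maintain the set of utility vectors that agree with the answers, and they select queries so that some item performs well on that entire set.

The online version of their problem is a game with one round per query. They approximate it by *one-step look-ahead*: each query is chosen as though no other would follow. The rule does well in their simulations, and Johnston et al. (2023) tested it with 193 participants. Yet it comes with no bound on its distance from optimality. The obvious way to improve it is to spend more computation and look $L$ queries ahead. This paper determines what that improvement can achieve.

A short look-ahead can certainly be blind. Let the prior set be the standard simplex and the items the $J$ basis vectors. Fewer than $J-1$ queries guarantee only utility zero, so at first all queries are tied. This example says little, because a sensible tie-breaking rule, comparing the latest winner with a fresh item, is optimal on it. The real question is whether look-ahead can *strictly prefer* nearly useless queries for as long as it runs.

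The answer depends on the faces of the prior set. We assume throughout that responses are consistent and that the query and recommendation sets coincide. Convergence is understood uniformly over catalogs in the unit ball. Our contributions are as follows.

1. **The exact depth.** For a prior with the origin in its interior and largest proper face of dimension $d$, some policy of depth $L$ converges if and only if $L\ge\min\{d+1,J-1\}$. For every polyhedral prior, the threshold is $J-1$. Thus, for $J\ge3$, the one-step rule fails to converge for *every* prior allowed by Assumption 1 of Vayanos et al. (2020). The lower bounds hold in fixed dimension and for all tie-breaking rules.
2. **The loss below that depth.** Over priors in the unit ball of all dimensions, depth $L$ with an arbitrarily large query budget can lose nearly $1/\sqrt{L+2}$. Its first $L$ queries can already bring the loss down to $1/\sqrt{L+1}$.
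3. **A remedy.** Changing the objective of the one-step problem gives loss at most $1/\sqrt{K+1}$ for every prior in the unit ball. When the prior is the ball itself, the original rule has this guarantee.
4. **Regret.** For a suitable polyhedral prior, the lower bound carries over to min-max regret at the cost of two attributes.

*Notation.* The norm $\|\cdot\|$ is Euclidean and $\mathbb B$ is its unit ball. We write $s^+=\max\{s,0\}$, and $\mathbf 1_A$ for the indicator vector of a set $A$. A vector $x$ is identified with the linear function $x(u)=u^\top x$.

*Structure of the Paper.* Section 2 discusses earlier work and Section 3 defines look-ahead policies. Sections 4 and 5 treat the two decision criteria, and Section 6 lists open questions. All proofs are in the E-Companion.

## 2. Review of Related Work

**Robust Preference Elicitation.** The closest work is Vayanos et al. (2020), whose model we use. They give exact offline reformulations and hardness results, and they assess the online rule experimentally. Greedy query selection is also standard under min-max regret (Boutilier et al. 2006). Viappiani and Kroer (2013) and Viappiani and Boutilier (2020) relate myopically optimal choice queries to optimal recommendation sets, and Lemma 1 is a version of the easy direction of that relation. Their results describe a single step, whereas ours describe a whole run. Other query rules are designed by Chen, Liu, and Xu (2026) and Zilberstein et al. (2026). We know of no earlier characterization of the look-ahead needed for convergence.

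**Min-Max-Min Optimization and Information Discovery.** Under objective uncertainty, about $J$ prepared solutions are as good as full information (Hanasusanto et al. 2015, Buchheim and Kurtz 2017). Kurtz (2021) bounds the loss from using fewer. Proposition 1(a) adapts the Carathéodory argument from this literature. Chen, German, Omer, and Poss (2026) study the computational hardness of information discovery. Our lower bounds need no complexity assumption and allow every look-ahead problem to be solved exactly.

**Greedy Convex Approximation.** Comparing the incumbent item with a challenger is at least as good as a step of the method of Frank and Wolfe (1956). Such steps can stall without smoothness (Donahue et al. 1997, Nesterov 2018). Those counterexamples do not settle our question, since an elicitation policy retains all past answers, may compare two non-incumbents, and may break ties with full knowledge of the instance. The recursion behind Theorem 3 is that of Maurey, Jones (1992), and Barron (1993), applied to the distance from a target set as in Blackwell (1956). We claim no novelty for its rate.

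**Learning with Comparisons.** Kane et al. (2017) place points at widely separated scales so that a comparison reveals little more than the sign of one point. We borrow this device in the proof of Theorem 2.

## 3. Model

### 3.1. Items, Queries, and Guarantees

Let $J\ge2$. A *prior* is a compact convex set $\mathcal U^0\subset\mathbb R^J$ whose linear span is $\mathbb R^J$. Examples are the cube $[-1,1]^J$ and the standard simplex. A *catalog* is a finite set $\mathcal R\subset\mathbb R^J$ with at least two items.

**Assumption 1.** *A query compares two distinct items of $\mathcal R$, and the user answers according to some $u\in\mathcal U^0$. In the notation of Vayanos et al. (2020), $\mathcal Q=\mathcal R$ and $\Gamma=0$.*

As in their online formulation, a response in favor of $x$ over $y$ replaces the current set $\mathcal U$ by
$$\mathcal U[x\succeq y]=\{u\in\mathcal U:x(u)\ge y(u)\}.$$
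The sets obtained in this way from $\mathcal U^0$ are *states*, and $\mathcal U_k$ denotes the state after $k$ responses. Define
$$V_0(\mathcal U)=\max_{x\in\mathcal R}\min_{u\in\mathcal U}x(u),\qquad V_0(\emptyset)=+\infty,$$
and, for $\ell\ge1$,
$$Q_\ell(\mathcal U;x,y)=\min\big\{V_{\ell-1}(\mathcal U[x\succeq y]),\,V_{\ell-1}(\mathcal U[y\succeq x])\big\},\qquad V_\ell(\mathcal U)=\max_{x\ne y}Q_\ell(\mathcal U;x,y).$$
Thus $V_K(\mathcal U^0)$ is the optimal value of the online problem with $K$ queries. Shrinking a state cannot decrease $V_\ell$, so every query satisfies
$$V_{\ell-1}(\mathcal U)\le Q_\ell(\mathcal U;x,y)\le V_\ell(\mathcal U).\tag{1}$$

No policy can guarantee more than the *full-information value* $v^\star=\min_{u\in\mathcal U^0}\max_{x\in\mathcal R}x(u)$. By the minimax theorem, there is a point
$$z^\star\in\operatorname{conv}\mathcal R\quad\text{with}\quad z^\star(u)\ge v^\star\ \text{ for all }u\in\mathcal U^0.\tag{2}$$
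The *loss* of a policy after $K$ queries is the maximum of $v^\star-V_0(\mathcal U_K)$ over all response sequences.

### 3.2. Look-Ahead Policies

**Definition 1.** A policy has *depth $L$* if, in each nonempty state $\mathcal U$ that it reaches, it asks a maximizer of $Q_\ell(\mathcal U;\cdot,\cdot)$ for some $\ell\in\{1,\dots,L\}$. The choices of $\ell$ and of the maximizer may depend on the instance, the query budget, and the history.

Depth one is the rule of Vayanos et al. (2020). Depth $L$ includes rolling-horizon policies, which use $\ell=L$ while the budget permits. It also includes *block policies*, which use $\ell=L,L-1,\dots,1$ and then start again. A block that starts in $\mathcal U$ ends with a guarantee of at least $V_L(\mathcal U)$.

Any fixed catalog can be exhausted by asking all pairs, so a meaningful guarantee must not depend on the catalog.

**Definition 2.** Let $\Delta_L(K,\mathcal U^0)$ be the supremum, over catalogs $\mathcal R\subset\mathbb B$, of the least loss of a depth-$L$ policy after $K$ queries. The *look-ahead depth* $L^\star(\mathcal U^0)$ is the least $L\ge1$ for which $\Delta_L(K,\mathcal U^0)\to0$ as $K\to\infty$.

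## 4. Look-Ahead with the Max-Min Utility Decision Criterion

### 4.1. The Exact Depth

When $0\in\operatorname{int}\mathcal U^0$, let $d$ be the largest dimension of a face $\arg\min_{u\in\mathcal U^0}z(u)$ with $z\ne0$. Thus $d=0$ means that the prior is strictly convex.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) If $0\in\operatorname{int}\mathcal U^0$, then $L^\star(\mathcal U^0)=\min\{d+1,J-1\}$.*

*(b) If $\mathcal U^0$ is a polytope, or if $0\notin\mathcal U^0$, then $L^\star(\mathcal U^0)=J-1$.*

**Example 1.** The cube and the Euclidean ball describe the same preference orders and differ only in how utilities are normalized. Yet the cube needs depth $J-1$ and the ball needs depth one. Every intermediate value occurs: for $m\le J-2$, the prior $\mathbb B+([-1,1]^m\times\{0\}^{J-m})$ needs depth $m+1$.

Theorem 1 follows by combining Proposition 1, Lemma 2, and Theorem 2 below.

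#### 4.1.1. Sufficient Depth

Keeping the winner of each comparison identifies the best item of a small set.

**Lemma 1.** *If $T\subseteq\mathcal R$ and $1\le|T|\le\ell+1$, then $V_\ell(\mathcal U)\ge\min_{u\in\mathcal U}\max_{x\in T}x(u)$ for every state $\mathcal U$.*

**Proposition 1.** *(a) For every prior and catalog, some policy of depth $J-1$ has zero loss after $J$ queries.*

*(b) If $0\in\operatorname{int}\mathcal U^0$, the loss of block policies of depth $d+1$ tends to zero, uniformly over catalogs in $\mathbb B$ and over tie-breaking rules.*

The idea behind (b) is that the current guarantee is tight only on one face of the prior. By Helly's theorem, $d+1$ challengers suffice to beat it everywhere on that face.

#### 4.1.2. Necessary Depth

The lower bound needs a flat piece of the prior and one more tangent direction.

**Definition 3.** Let $L\ge1$. A prior is *$L$-flat* if there are vectors $\bar x$ (possibly zero), $e$, and $p_0,\dots,p_L$ such that:

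- the face $F=\arg\min_{u\in\mathcal U^0}\bar x(u)$ does not contain the origin, and $p_0,\dots,p_L\in\operatorname{relint}F$;
- $p_0,\dots,p_L,e$ are linearly independent;
- $\bar x(e)=0$, and $e$ lies in the tangent cone $\operatorname{cl}\operatorname{cone}(\mathcal U^0-p_0)$.

**Lemma 2.** *Let $J\ge3$. The priors in Theorem 1(b) are $(J-2)$-flat. Those in Theorem 1(a) with $d\ge1$ are $\min\{d,J-2\}$-flat.*

**Theorem 2.** *Let $\mathcal U^0$ be $L$-flat. There are $c>0$ and a user $w\in\mathcal U^0$ with the following property. For every $K\ge1$ and $\varepsilon>0$, some catalog of $(K+2)(L+1)+L+4$ items in $\mathbb B$ satisfies*
$$v^\star\ge V_0(\mathcal U^0)+c,$$
*while every depth-$L$ policy that questions $w$ ends with*
$$V_0(\mathcal U_K)\le V_0(\mathcal U^0)+\varepsilon.$$
*Along the way the user is never indifferent, and $V_\ell(\mathcal U_k)>V_{\ell-1}(\mathcal U_k)$ for all $k\le K$ and $1\le\ell\le L$.*

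On the normalized utility scale of Vayanos et al. (2020), these policies score at most $\varepsilon/c$ after $K$ queries. An optimal policy scores one after $J$ queries.

The catalog contains a default item, $L+2$ *prizes*, and a ladder of *decoys* close to the default. Queries about the prizes yield a constant gain, but not within $L$ steps. Queries about the decoys yield small gains immediately. The main difficulty is that $J$ queries could always skip the entire ladder. We arrange the decoys so that any plan of at most $L$ queries becomes strictly worse if it tries to skip a level.

### 4.2. A One-Step Rule with a Different Objective

The obstacle can be removed without increasing the depth. Measure a state by how far the attributes of some item would have to move for that item to guarantee $v^\star$:
$$\Psi(\mathcal U)=\min\big\{\|q\|:\ x\in\mathcal R,\ q\in\mathbb R^J,\ (x+q)(u)\ge v^\star\ \ \forall u\in\mathcal U\big\}.$$
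The *distance rule* asks a pair that minimizes $\max\{\Psi(\mathcal U[x\succeq y]),\Psi(\mathcal U[y\succeq x])\}$.

**Theorem 3.** *Let $\mathcal U^0\subseteq\mathbb B$ and $\mathcal R\subset\mathbb B$.*

*(a) With any tie-breaking, the distance rule has loss at most $1/\sqrt{K+1}$ after $K$ queries.*

*(b) If $\mathcal U^0=\mathbb B$, every depth-one policy follows the distance rule and so obeys the same bound.*

*(c) If $\mathcal U^0=\mathbb B$ and $\mathcal R$ is the standard basis, every policy has loss at least $1/\sqrt{K+1}-1/\sqrt J$.*

The rule is tractable for an explicit catalog and a prior $\{u:Bu\ge b\}$. The value $v^\star$ is given by a linear program. If $a_1,\dots,a_k$ are the observed differences between winners and losers, linear programming duality gives
$$\Psi(\mathcal U_k)=\min_{x\in\mathcal R}\ \min\Big\{\big\|B^\top\beta+\textstyle\sum_i\alpha_ia_i-x\big\|:\ \alpha,\beta\ge0,\ b^\top\beta\ge v^\star\Big\}.$$
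A query is therefore found by solving $O(|\mathcal R|^3)$ convex quadratic programs.

### 4.3. The Loss of Bounded Depth

By Theorem 3(a), $V_L(\mathcal U^0)\ge v^\star-1/\sqrt{L+1}$ for priors and catalogs in $\mathbb B$. A block policy of depth $L$ secures this in its first block. In the worst case, all later queries add almost nothing.

**Theorem 4.** *For all $L,K\ge1$ and $\varepsilon>0$, there are a dimension $J$, a polytope $\mathcal U^0\subset\mathbb B$, and a catalog in $\mathbb B$ on which every depth-$L$ policy has loss at least $1/\sqrt{L+2}-\varepsilon$ after $K$ queries. Hence, for all $K\ge L$,*
$$\frac1{\sqrt{L+2}}\ \le\ \sup_{J}\ \sup_{\mathcal U^0\subseteq\mathbb B}\Delta_L(K,\mathcal U^0)\ \le\ \frac1{\sqrt{L+1}}.$$

## 5. Look-Ahead with the Min-Max Regret Decision Criterion

For this criterion, replace $V_0$ by the negative of
$$W_0(\mathcal U)=\min_{x\in\mathcal R}\ \max_{u\in\mathcal U}\ \max_{y\in\mathcal R}\ \big(y(u)-x(u)\big)$$
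in the recursion of Section 3.1 and in Definition 1. For a fixed prior, an unrestricted policy can drive the regret to zero uniformly over catalogs in $\mathbb B$, by finding the best item in a fine net of the catalog. Look-ahead can fail here too.

**Theorem 5.** *For every $J\ge5$, there are a prior in $\mathbb R^J$, the product of a simplex and a polygon, and a constant $c>0$ with the following property. For every $K$, some catalog in $\mathbb B$ and some user force every min-max regret policy of depth $J-4$ to end with $W_0(\mathcal U_K)\ge c$.*

## 6. Conclusion

For a polyhedral prior under Assumption 1, max-min look-ahead acquires a uniform guarantee only at depth $J-1$, one less than the number of queries that always attains the full-information value. A different one-step objective gives such a guarantee at polynomial cost per query.

These are worst-case results. The hard catalogs depend on $K$ and contain near-duplicates whose gains are very small, so they do not contradict the good performance reported on random instances. Three questions remain open: the exact depth under min-max regret, the depth for non-polyhedral priors with the origin on their boundary, and the effect of a positive inconsistency budget.

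---

# E-Companion

## EC.1. Proofs of Statements in Section 4.1.1

**Proof of Lemma 1.** Go through $T$, comparing each item with the winner so far. After $|T|-1$ queries, the winner has utility $\max_{x\in T}x(u)$ at every $u$ in the resulting state, which is a subset of $\mathcal U$. By (1), spare queries do no harm. ∎

**Proof of Proposition 1.** *(a)* Ask a maximizer of $Q_1$, and let $\mathcal U_1=\mathcal U^0[x\succeq y]$ be the result. Let $s\ge0$ be maximal such that $z=z^\star+s(x-y)\in\operatorname{conv}\mathcal R$. The point $z$ lies in a supporting hyperplane of $\operatorname{conv}\mathcal R$. By Carathéodory's theorem it is a convex combination of at most $J$ items. On $\mathcal U_1$ we have $z(u)\ge z^\star(u)\ge v^\star$. Lemma 1 gives $V_{J-1}(\mathcal U_1)\ge v^\star$, and one block of depth $J-1$ attains this value.

*(b)* Put $m(z)=\min_{u\in\mathcal U^0}z(u)$ and $\rho=\max_{u\in\mathcal U^0}\|u\|$. Fix $\varepsilon>0$. Consider all tuples $(z,y^1,\dots,y^{J+1})$ with
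$$y^i\in\mathbb B,\qquad m(z)\ge-\rho,\qquad \max_iy^i(u)\ge m(z)+\varepsilon\quad\forall u\in\mathcal U^0.$$
They form a compact set, because $0\in\operatorname{int}\mathcal U^0$ gives $m(z)\le-r\|z\|$ for some $r>0$. On this set, consider the continuous function
$$\max_{|A|\le d+1}\ \min_{u\in\mathcal U^0}\ \max\Big\{z(u),\max_{i\in A}y^i(u)\Big\}-m(z).\tag{EC.1}$$

We claim that it is positive. Taking $u=0$ shows that $m(z)\le-\varepsilon$, so $z\ne0$ and $F=\arg\min_{\mathcal U^0}z$ has dimension at most $d$. The convex sets $\{u\in F:y^i(u)\le m(z)\}$ have no common point. By Helly's theorem, the same holds for a subfamily $A$ of at most $d+1$ of them. For this $A$, the inner maximum in (EC.1) exceeds $m(z)$ both on $F$ and off $F$. Compactness of $\mathcal U^0$ proves the claim. Hence (EC.1) is at least some $\kappa>0$ that depends only on $\mathcal U^0$ and $\varepsilon$.

Now let $\mathcal U=\{u\in\mathcal U^0:a_i(u)\ge0\ \forall i\}$ be a state with $V_0(\mathcal U)\le v^\star-\varepsilon$, and let $x$ attain $V_0(\mathcal U)$. The constraints are linear and hold at the interior point $0$. Lagrangian duality therefore gives $z=x-\sum_i\alpha_ia_i$, with $\alpha\ge0$, such that
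$$z\le x\ \text{ on }\mathcal U,\qquad m(z)=V_0(\mathcal U).\tag{EC.2}$$
Write $z^\star$ as a convex combination of items $y^1,\dots,y^{J+1}$. The resulting tuple belongs to the set above. Lemma 1, applied to $x$ and $\{y^i\}_{i\in A}$, gives $V_{d+1}(\mathcal U)\ge V_0(\mathcal U)+\kappa$. The initial gap is at most $2\rho$, so the loss is at most $\varepsilon$ after $\lceil2\rho/\kappa\rceil$ blocks. ∎

## EC.2. Proofs of Statements in Section 4.1.2

**Proof of Lemma 2.** Suppose first that some face $F=\arg\min_{\mathcal U^0}\bar x$ avoids the origin and spans $\mathbb R^J$. Choose linearly independent $p_0,\dots,p_{J-1}\in\operatorname{relint}F$ and put $e=p_{J-1}-p_0$. Then $p_0,\dots,p_{J-2},e$ show that the prior is $(J-2)$-flat. Such a face exists in three cases:

- If $0\notin\mathcal U^0$, take $\bar x=0$.
- If $\mathcal U^0$ is a polytope containing $0$, it is full-dimensional and bounded, so the hyperplane of some facet misses $0$.
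- If $0\in\operatorname{int}\mathcal U^0$ and $d=J-1$, take a face of dimension $d$.

It remains to treat $0\in\operatorname{int}\mathcal U^0$ with $1\le d\le J-2$. Let $F$ be an exposed face of dimension $d$, with direction space $E$. Choose affinely independent $p_0,\dots,p_d\in\operatorname{relint}F$. They are linearly independent, because $0\notin\operatorname{aff}F$.

The cone $\mathcal T=\operatorname{cl}\operatorname{cone}(\mathcal U^0-p_0)$ has interior points, differs from $\mathbb R^J$, and satisfies $\mathcal T+E=\mathcal T$. Since $\dim E^\perp\ge2$, the cone $\mathcal T\cap E^\perp$ has a nonzero boundary point $e$ relative to $E^\perp$. A supporting hyperplane at $e$ gives $\bar x\in E^\perp\setminus\{0\}$ with $\bar x\ge0$ on $\mathcal T$ and $\bar x(e)=0$.

The face $\arg\min_{\mathcal U^0}\bar x$ contains $F$ and has dimension at most $d$, so it equals $\mathcal U^0\cap\operatorname{aff}F=F$. The constant value of $\bar x$ on $F$ is negative. If $e=\sum_a\alpha_ap_a$, applying $\bar x$ would give $\sum_a\alpha_a=0$ and hence $e\in E$, which is impossible. ∎

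The next lemma builds the ladder used in the proof of Theorem 2. Let
$$\mathcal N=\{0\}\cup\big(\{1,\dots,N\}\times\{0,\dots,L\}\big).$$
The index $(k,a)$ has *level* $k$ and *color* $a$. The index $0$ has level zero and no color.

**Lemma EC.1.** *Let $L\ge1$ and $N\ge2$. Let $P\subset\mathbb R^J$ be compact and convex, and let $\tau,f_0,\dots,f_L$ be linear functions with $\tau\ge1$ on $P$ and $\sum_af_a=0$. Suppose that $p_0,\dots,p_L\in P$ satisfy $f_b(p_a)=-4\tau(p_a)$ for $b\ne a$. Then there are linear functions $G_j$, $j\in\mathcal N$, for which*
$$\theta(S)=\min_{p\in P}\max_{j\in S}G_j(p),\qquad\theta(\emptyset)=-\infty,$$
*has the following properties. Let $0\le k\le N-2$, let $S\subseteq\mathcal N$ contain only levels at most $k$, and let $T\subseteq\mathcal N$ with $|T|\le L$.*

*(i) If $p\in P$ and $G_{(N,a)}(p)\le\theta(S\cup T)^++1$, then $\tau(p)+f_a(p)\le-1/2$.*

*(ii) If $T$ contains an index of level at least $k+2$, then some $T'\subseteq\mathcal N$ with $1\le|T'|\le|T|$ satisfies $\theta(S\cup T')>\theta(S\cup T)^+$.*

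**Proof.** Let $A$ bound all the functions $3\tau+|f_a|$ on $P$. Put $\Lambda=2N(A+2)$ and $c_m=3-m/N$, and define
$$G_0=\tau+\varphi,\qquad G_{(m,a)}=\Lambda^m(c_m\tau+f_a)+\varphi.$$
Higher levels are thus steeper, but positive on less of $P$.

Here $\varphi$ is a linear function with $|\varphi|\le1/2$ on $P$, chosen so that the minimizer defining $\theta(S)$ is unique for every nonempty $S\subseteq\mathcal N$. Almost every small $\varphi$ has this property. Indeed, $\theta(S)$ is a finite concave function of $\varphi$, hence differentiable almost everywhere, and every minimizer is a supergradient.

Some color $a$ is absent from $T$. At $p_a$, the colored indices of $T$ have $G_j<0$, and the other indices of $S\cup T$ have $G_j\le A\Lambda^k+1/2$. Therefore
$$\theta(S\cup T)^++1\le H:=(A+2)\Lambda^k-\tfrac12.\tag{EC.3}$$
For every $p\in P$, color $b$, and level $m\ge k+1$, the definition of $\Lambda$ gives
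$$G_{(m,b)}(p)\le H\quad\Longrightarrow\quad c_m\tau(p)+f_b(p)\le\frac1{2N}.\tag{EC.4}$$
Since $c_N=2$ and $\tau\ge1$, claim (i) follows.

For (ii), write $\theta=\theta(S\cup T)$. If $\theta\le0$, take $T'=\{0\}$, for which $\theta(S\cup T')\ge1/2$. Otherwise, let $j=(m,a)\in T$ have $m\ge k+2$, and put $S'=(S\cup T)\setminus\{j\}$. This set is nonempty because $\theta(\{j\})<0$. Let $p$ be the unique minimizer for $S'$. We obtain $T'$ by replacing $j$ with an index $j'$ of level $k+1$.

*Case 1: $\theta(S')=\theta$.* Choose $b$ with $f_b(p)\ge0$ and let $j'=(k+1,b)$. By (EC.3) and (EC.4), $G_{j'}(p)>H>\theta$. Uniqueness of $p$ gives $\theta(S'\cup\{j'\})>\theta$.

*Case 2: $\theta(S')<\theta$.* Let $j'=(k+1,a)$. Suppose that some $p'\in P$ had $G_i(p')\le\theta$ for all $i\in S'\cup\{j'\}$. By (EC.4) and $c_m\le c_{k+1}-1/N$,
$$c_m\tau(p')+f_a(p')\le-\frac1{2N},\qquad\text{so}\qquad G_j(p')<0<\theta.$$
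Moving slightly from $p'$ toward $p$ keeps $G_j$ below $\theta$ and makes every $G_i$, $i\in S'$, strictly smaller than $\theta$. This contradicts the definition of $\theta$. Hence $\theta(S'\cup\{j'\})>\theta$. ∎

**Proof of Theorem 2.** We construct a catalog whose norms are bounded independently of $K$ and $\varepsilon$, and rescale it at the end.

*Step 1: Data independent of $K$ and $\varepsilon$.* Take $\bar x,F,e,p_a$ from Definition 3, and let $\bar v=\min_{\mathcal U^0}\bar x$. Since $0\notin F$, there is a linear $\tau$ with $\tau\ge1$ on $F$. By linear independence, there are linear functions $t,f_0,\dots,f_L$ with
$$t(e)=1,\qquad t(p_a)=0,\qquad \sum_af_a=0,\qquad f_b(p_a)=-4\tau(p_a)\quad(b\ne a).$$
Let $P=F\cap\{t=0\}$. The set $P^\circ=P\cap\operatorname{relint}F$ contains $p_0$ and is therefore dense in $P$.

Because $e$ is a tangent direction, some $w\in\mathcal U^0$ has $t(w)>0$. Define
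$$g_a=\tau+f_a-\beta t\quad(0\le a\le L),\qquad g_{L+1}=2\beta t-\tau,$$
with $\beta$ so large that $g_a(w)\le-1$ for all $a\le L$. Let $C\ge1$ bound $|\bar x-\bar v|$, $|t|$, and all $|g_a|$ on $\mathcal U^0$, and put $\mu_a=(10C)^{a+1}$. The identity
$$\frac1{L+1}\sum_{a\le L}g_a+\frac12g_{L+1}=\frac\tau2$$
shows that some $g_a$ is positive at each point of $F$. By compactness,
$$c_0:=\min_{u\in\mathcal U^0}\Big(\bar x(u)-\bar v+\max_a\mu_ag_a(u)^+\Big)>0.$$

*Step 2: The catalog.* Apply Lemma EC.1 with $N=K+2$. Let $B\ge1$ bound all $|G_j|$ on $\mathcal U^0$. Choose $\gamma\in(0,1]$ so that distinct values of $\theta(\cdot)^+$ differ by at least $3\gamma$. Put
$$\eta=\min\Big\{\frac\gamma{20B},\frac\varepsilon{3C},\frac{c_0}{6C}\Big\},\qquad n=|\mathcal N|,\qquad\sigma=\frac{\eta^n}2.$$
List $\mathcal N$ in any order, and assign the weights $M_j=\eta^n,\eta^{n-1},\dots,\eta$ in that order. Thus $M_j\ge2\sigma$ for all $j$.

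The last parameter is $\delta>0$. It is taken so small that $\delta B\le1$, that $\delta\|G_j\|\le1$ for all $j$, and that the finitely many asymptotic statements below hold. With $h_j=\delta G_j-t$, the items are
$$x^0=\bar x+\sigma t,\qquad y_j=x^0+M_jh_j\quad(j\in\mathcal N),\qquad b_a=x^0+\mu_ag_a\quad(0\le a\le L+1).$$
They are ordered as displayed: the default $x^0$, then the decoys $y_j$, then the prizes $b_0,\dots,b_{L+1}$.

A query *probes* its later item, and its *standard response* prefers the earlier item. A vector $u$ *rejects* an item if it gives that item strictly less utility than every earlier item. A vector of $\mathcal U^0$ that rejects all probed items agrees with all standard responses. We use two tests, valid for $u\in\mathcal U^0$.

- **(D)** If $h_j(u)<0$ and $\eta|h_i(u)|<|h_j(u)|$ for all $i$, then $u$ rejects $y_j$. This holds because earlier decoys have $M_i\le\eta M_j$.
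- **(P)** If $g_a(u)\le-1/3$, then $u$ rejects $b_a$, and $b_a(u)\le\bar v$. Indeed, $b_a(u)\le x^0(u)-\mu_a/3$. Earlier prizes differ from $x^0(u)$ by at most $\mu_a/10$, decoys differ from it by at most $2C\le\mu_a/5$, and $x^0(u)\le\bar v+2C$.

As $\delta\to0$, all $h_j(w)$ tend to $-t(w)<0$. Hence $w$ rejects every decoy, as well as $b_0,\dots,b_L$. The point $p_0$ rejects $b_{L+1}$. In particular, the items are distinct.

*Step 3: An upper bound after standard responses.* Assign an index to every item other than $x^0$. The decoy $y_j$ has index $j$, the prize $b_a$ has index $(N,a)$ for $a\le L$, and $b_{L+1}$ has index $(N,0)$.

Let $S\subseteq\mathcal N$ contain only levels at most $K$. Let $Y$ be a set of at most $L$ items other than $x^0$, and let $T$ be its set of indices. Suppose that $\mathcal U$ results from standard responses to queries that probe only items of $\{y_j:j\in S\}\cup Y$. We claim that
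$$V_0(\mathcal U)\le\bar v+\sigma\delta\big(\theta(S\cup T)^++\gamma\big).\tag{EC.5}$$
For each item, we exhibit a point of $\mathcal U$ at which its utility obeys this bound.

The tangent cone of $\mathcal U^0$ is the same at all points of $\operatorname{relint}F$. Thus, for fixed $p\in P^\circ$ and $s>0$, there are points $u(p,s)=p+\delta se+o(\delta)$ in $\mathcal U^0$. At these points,
$$x^0=\bar v+\sigma\delta s+o(\delta),\qquad h_j=\delta\big(G_j(p)-s\big)+o(\delta),\qquad g_a=g_a(p)+o(1).\tag{EC.6}$$

First consider $x^0$. Write $\theta=\theta(S\cup T)^+\le B$. Choose $p\in P^\circ$ with $G_j(p)\le\theta+\gamma/4$ for all $j\in S\cup T$, and let $u=u(p,\theta+\gamma/2)$. For small $\delta$, we have $h_j(u)\le-\delta\gamma/5$ for $j\in S\cup T$, and $|h_i(u)|\le3\delta B$ for all $i$. By (D), $u$ rejects the probed decoys.

Every $b_a\in Y$ has $g_a(p)\le-1/2$. This follows from Lemma EC.1(i) if $a\le L$, and from $g_{L+1}(p)=-\tau(p)$ otherwise. By (P), $u$ rejects the probed prizes. So $u\in\mathcal U$, and (EC.6) gives $x^0(u)\le\bar v+\sigma\delta(\theta+\gamma)$.

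Next consider an item $y\ne x^0$, and suppose that $b_a\notin Y\cup\{y\}$ for some $a\le L$. Let $u=u(p_a,2B)$. Each $h_j(u)/\delta$ has its limit in $[-3B,-B]$, so $u$ rejects all decoys by (D). Each decoy also satisfies
$$y_j(u)\le\bar v+\delta B(2\sigma-M_j)+o(\delta)\le\bar v+\sigma\delta\gamma.$$
For all $a'\ne a$ we have $g_{a'}(p_a)\le-1$, so (P) applies to every prize other than $b_a$. Hence $u\in\mathcal U$ and $y(u)\le\bar v+\sigma\delta\gamma$.

The only remaining case is $Y\cup\{y\}=\{b_0,\dots,b_L\}$. Then $w\in\mathcal U$, and $y(w)\le\bar v$ by (P). This proves (EC.5).

*Step 4: A lower bound from decoy queries.* Suppose that $\mathcal U$ results from standard responses to queries whose probed items are exactly $\{y_j:j\in S\}$. We claim that every nonempty $T'\subseteq\mathcal N$ satisfies
$$V_{|T'|}(\mathcal U)\ge\bar v+\sigma\delta\big(\theta(S\cup T')-\gamma\big).\tag{EC.7}$$
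Write $\theta'=\theta(S\cup T')\le B$. Suppose that the claim fails for a fixed pair $(S,T')$ along a sequence $\delta\to0$. Apply Lemma 1 to $x^0$ and $\{y_j\}_{j\in T'}$, and use $M_j\ge2\sigma$. For each such $\delta$ we obtain $u\in\mathcal U$ with
$$\xi+\sigma t(u)+2\sigma h_j(u)^+<\sigma\delta(\theta'-\gamma)\quad\forall j\in T',\qquad\text{where }\xi=\bar x(u)-\bar v\ge0.\tag{EC.8}$$
Bounding $2h_j^+$ from below by $0$, by $h_j$, and by $2h_j$ gives, respectively,
$$t(u)<\delta(\theta'-\gamma),\qquad G_j(u)<\theta'-\gamma\quad(j\in T'),\qquad t(u)>-3\delta B.$$
Consequently $|t(u)|\le3\delta B$, $\xi\le4\sigma\delta B$, and $|h_i(u)|\le4\delta B$ for all $i$.

For $j\in S$, the decoy $y_j$ has lost to $x^0$ or to an earlier decoy. Hence $h_j(u)\le4\eta\delta B\le\delta\gamma/5$, and
$$G_j(u)=\frac{h_j(u)+t(u)}\delta<\theta'-\frac{4\gamma}5.$$
Since $\xi\to0$ and $t(u)\to0$, the points $u$ have a limit point $p\in P$. It satisfies $\max_{j\in S\cup T'}G_j(p)\le\theta'-4\gamma/5$, contradicting the definition of $\theta'$. There are finitely many pairs $(S,T')$, so (EC.7) holds for all of them when $\delta$ is small.

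*Step 5: The run.* We show by induction on $k\le K$ that the first $k$ queries probe only decoys of level at most $k$. The user $w$ gives strict standard responses to all such queries. Let $S$ index the decoys probed in the first $k$ queries, and fix $\ell\le L$.

Consider a query that probes an item whose index has level at least $k+2$. This includes every query involving a prize, because $N=K+2$. Follow it by $\ell-1$ optimal queries, giving the standard response each time. Its $Q_\ell$-value is at most $V_0$ of the state reached. By (EC.5),
$$Q_\ell\le\bar v+\sigma\delta\big(\theta(S\cup T)^++\gamma\big)$$
for some $T$ with $|T|\le\ell$ that contains an index of level at least $k+2$.

Lemma EC.1(ii) provides $T'$ with $1\le|T'|\le\ell$ and $\theta(S\cup T')\ge\theta(S\cup T)^++3\gamma$. By (EC.7), $V_\ell(\mathcal U_k)\ge Q_\ell+\sigma\delta\gamma$. So no depth-$L$ policy asks this query, which completes the induction. By (1), the same inequality gives $V_\ell(\mathcal U_k)>V_{\ell-1}(\mathcal U_k)$.

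Finally, the item $x^0$, the bound (EC.5) with $Y=\emptyset$, and the definition of $c_0$ give
$$\bar v-\sigma C\le V_0(\mathcal U^0)\le V_0(\mathcal U_K)\le\bar v+2\sigma,\qquad v^\star\ge\bar v+c_0-\sigma C.$$
By the choice of $\eta$, we get $V_0(\mathcal U_K)-V_0(\mathcal U^0)\le\varepsilon$ and $v^\star-V_0(\mathcal U^0)\ge c_0/2$. All item norms are at most some $R\ge1$ determined in Step 1. Dividing the items by $R$ preserves the optimal queries and proves the theorem with $c=c_0/(2R)$. ∎

## EC.3. Proofs of Statements in Sections 4.2 and 4.3

**Proof of Theorem 3.** *(a)* Let $Y$ be a random item with mean $z^\star$, so that $\mathbb E\|Y-z^\star\|^2\le1$. Some item is within distance one of $z^\star$, and (2) gives $\Psi(\mathcal U^0)\le1$.

Let $(x,q)$ attain $\psi=\Psi(\mathcal U)$. Put $\lambda=\psi^2/(1+\psi^2)$ and $q_y=(1-\lambda)q+\lambda(z^\star-y)$. Then
$$\mathbb E\|q_Y\|^2\le(1-\lambda)^2\psi^2+\lambda^2=\frac{\psi^2}{1+\psi^2}.$$
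Choose an item $y$ for which $\|q_y\|^2$ is at most this mean, and compare $x$ with $y$. If $y=x$, ask any query and regard $x$ as the winner. On the new state, the winner $x'$ satisfies
$$(x'+q_y)(u)\ge(1-\lambda)(x+q)(u)+\lambda z^\star(u)\ge v^\star.$$
The distance rule does at least as well as this query. Induction gives $\Psi(\mathcal U_K)^2\le1/(K+1)$, and $\mathcal U^0\subseteq\mathbb B$ gives $v^\star-V_0\le\Psi$.

*(b)* It suffices to show that $\Psi=(v^\star-V_0)^+$ on every state. We have just seen the inequality "$\ge$", and $\Psi=0$ when $V_0\ge v^\star$. Otherwise $V_0<v^\star\le0$. Take $x$ and $z$ from (EC.2), so that $\|z\|=-V_0$. The vector $z'=(v^\star/V_0)z$ has norm $-v^\star$. Thus $q=z'-z$ has norm $v^\star-V_0$, and $x+q\ge z'\ge v^\star$ on the state.

*(c)* Here $v^\star=-1/\sqrt J$. After $K$ responses, let $D_j$ consist of item $j$ and all items that it beats directly or by transitivity. Then $|D_j|\le K+1$. The unit vector $-\mathbf 1_{D_j}/\sqrt{|D_j|}$ agrees with all responses and gives item $j$ utility at most $-1/\sqrt{K+1}$. ∎

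**Proof of Theorem 4.** Let $r=1/\sqrt{L+2}$, $N=K+L+1$, $\kappa\in(0,1)$, and $n\ge1$. Define
$$Z=\operatorname{conv}\Big\{-\frac{\kappa\mathbf 1_A}{\sqrt{|A|}}:A\ne\emptyset\Big\}\subset\mathbb R^N,\qquad \Omega=\operatorname{conv}\big\{-(r+\kappa)\mathbf 1_A:|A|\le L+1\big\}\subset\mathbb R^n.$$
The prior is $\{r\}\times Z\times\Omega$, with coordinates $(u_0,z,\omega)$. The catalog lists $N$ decoys with utilities $-u_0+\kappa z_j$, followed by $n$ prizes with utilities $\omega_i$. Averaging the prizes gives $v^\star\ge-(L+1)(r+\kappa)/n$.

Let $\widetilde V_\ell$ be the value function of the game that has only the decoys, and define $D_j$ as in the preceding proof. A vector $z\in Z$ that agrees with the responses has $z_i\le z_j\le0$ for $i\in D_j$, and $\|z\|\le\kappa$. Hence the least possible value of $z_j$ is $-\kappa/\sqrt{|D_j|}$, attained with $A=D_j$. It follows that
$$\widetilde V_0=-r-\frac{\kappa^2}{\sqrt{\max_j|D_j|}}.$$
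Comparing a maximizing $j$ with a decoy outside $D_j$ increases $\max_j|D_j|$ under either response. Append such a query to every leaf of an optimal plan of length $\ell-1$. This shows that $\widetilde V_\ell>\widetilde V_{\ell-1}$ for $\ell\le L$ in every state reached by fewer than $K$ decoy queries.

In such a state, consider a plan of length $\ell\le L$ whose first query involves a prize. Let the adversary prefer the earlier item in every query involving a prize, and answer the other queries optimally for the decoy game. There are at most $\ell-1$ of the latter, so the final value of $\widetilde V_0$ is at most the initial value of $\widetilde V_{\ell-1}$.

Let $A$ be the set of prizes that lost a comparison, so that $|A|\le L$. For every prize $i$ and every $z\in Z$, the choice $\omega=-(r+\kappa)\mathbf 1_{A\cup\{i\}}$ agrees with all responses involving prizes. Thus these responses improve no decoy's guarantee, and every prize guarantees only $-r-\kappa<\widetilde V_0$. The first query therefore has
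$$Q_\ell\le\widetilde V_{\ell-1}<\widetilde V_\ell\le V_\ell.$$

So a depth-$L$ policy asks about no prize in its first $K$ queries, and its loss is at least $r-(L+1)(r+\kappa)/n$. Squared item norms are at most $1+\kappa^2$, and squared norms in the prior are at most $r^2+\kappa^2+(L+1)(r+\kappa)^2$. Both bounds tend to one as $\kappa\to0$. Rescaling into $\mathbb B$, with $\kappa$ small and $n$ large, proves the lower bound. The upper bound was derived before the statement. ∎

## EC.4. Proofs of Statements in Section 5

**Proof of Theorem 5.** Put $L=J-4$. By Lemma 2, the standard simplex $\Sigma\subset\mathbb R^{L+2}$ is $L$-flat. Take the user $w$ and a catalog from Theorem 2 for this prior, and call its items *base items*. Their utilities lie in $[-1,1]$. Below, $V_\ell$ and $Q_\ell$ refer to this max-min instance.

Let $Z\subset\mathbb R^2$ be a convex polygon with vertices $z_1,\dots,z_{L+2}$, and let $\mathcal U^0=\Sigma\times Z$. Affine functions on this prior extend to linear functions, because the simplex coordinates sum to one. Choose $C\ge1$ and affine functions $d_i$ on $Z$ with $d_i(z_i)=0$ and $1\le d_i(z_m)\le C$ for $m\ne i$. Append to the catalog, in order, the *benchmark* items with utilities
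$$\nu_i=4-6(2C)^{i-1}d_i(z),\qquad i=1,\dots,L+2.$$
No item ever has utility above $4$. When $z=z_m$, the benchmark $\nu_m$ has utility $4$, while every other benchmark has utility at most $-2$ and is worse than all items before it.

Consider a nonempty state $\mathcal S\times Z$ and a depth $\ell\le L$. Let $\widehat Q_\ell$ denote the least worst-case regret of a plan of length $\ell$ that starts with a given query. If that query compares base items, following the optimal max-min plan shows that $\widehat Q_\ell\le4-Q_\ell$.

For a lower bound, let the adversary prefer the earlier item whenever a benchmark is involved, and answer base queries optimally for the max-min game. Let $\mathcal S'$ be the final base state, which is nonempty. At most $L$ benchmarks have lost a comparison. For any recommendation, we can therefore choose a benchmark $\nu_m$ that has neither lost nor been recommended. The final state contains $\mathcal S'\times\{z_m\}$.

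On this set, a recommended base item has worst-case regret at least $4-V_0(\mathcal S')$. A recommended benchmark has regret at least $6$, which is larger. Consequently,
$$\widehat Q_\ell=4-Q_\ell\ \text{ for base queries},\qquad\widehat Q_\ell\ge4-V_{\ell-1}(\mathcal S)\ \text{ for all other queries}.$$

Whenever $V_\ell(\mathcal S)>V_{\ell-1}(\mathcal S)$, the regret-optimal queries are thus exactly the max-min-optimal base queries. By induction and the last assertion of Theorem 2, a depth-$L$ regret policy that questions the user $(w,z_1)$ asks only base queries during its first $K$ steps. Its final state is $\mathcal S_K\times Z$, whose regret is at least $4-V_0(\mathcal S_K)\ge3$. The norms of the benchmarks depend only on $J$, so rescaling the catalog into $\mathbb B$ completes the proof. ∎
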